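# Normative Ceilings and Perturbed Utility: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashidate and Yoshihara (2026) axiomatize a model of stochastic giving in which the cost of randomizing depends on the menu only through its *normative ceiling*. We give a short proof of their representation theorem. It uses elementary analysis and Debreu's theorem on continuous utility. The hardest step is to build a menu that reveals which of two allocations is normatively better. We make both allocations very unlikely, and the step reduces to one sign change. For sufficiency we remove a richness proviso used in the original proof. For necessity we assume, as that proof does, that the cost is continuous in the ceiling and that the domain is rich below every ceiling. Neither assumption can be dropped. We derive both from the axioms, so the characterization is exact.

**Keywords:** Stochastic Choice, Perturbed Utility, Personal Norms, Representation Theorems.
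**JEL Classification Numbers:** D63; D64; D81.

## 1 Introduction

### 1.1 Motivation

The *normative ceiling* of a menu is the level of its best element according to a personal norm. In the model of Hashidate and Yoshihara (2026), henceforth HY, a selfish decision maker randomizes, and her choice probabilities respond less to money when the ceiling is higher. HY's main result, their Theorem 2.1, characterizes this model by seven axioms.

Consider an observer who wants to know which of two gifts, $x$ or $y$, the norm ranks higher. He adds each in turn to the same menu. Suppose that some option $w$ is equally likely in the two trials. He then checks in which trial an option more selfish than $w$ is chosen less often. HY define the revealed norm by this *calibrated* comparison.

**The difficulty: a calibrated menu has to exist.** If no option is ever equally likely in the two trials, the comparison holds vacuously in both directions. A proof must therefore produce a calibrated menu whatever the payoff gap between $x$ and $y$. HY do so by joining two families of menus along which the gap sweeps the real line. We observe that the gap stops mattering when $x$ and $y$ are both rarely chosen. They still set the ceilings, but they take almost no probability from the other options.

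### 1.2 Overview

We make three simplifications. The first is the calibration argument just described (Lemma A.3).

The second is a direct construction of the representation. One reference allocation defines the utility at all ceilings, and four explicit menus order the curvatures of the costs.

The third concerns HY's *level activity* condition. They derive it under the proviso that every normative level is attained at every selfish payoff. By comparing two allocations with equal payoffs, we obtain it from one inequality and without the proviso.

HY's proof of necessity uses two conditions that their definition of the model does not list: continuity of the cost in the ceiling, and richness of the domain. We state them as (v) and (vi) below. Without them, necessity is false (Section 3.1). With them, we prove both directions.

### 1.3 Related Literature

HY's proof is the only earlier one we know of, and the model and axioms are theirs. We also keep three of their devices:

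- building menus backward from the first-order conditions;
- in Lemma A.3, a map that transports probabilities between ceilings, applied to a menu with one losing option and many equal gaining ones;
- in the level activity step, the observation that a loss of probability must be offset by a gain.

We invoke none of their results.

Additive perturbed utility is axiomatized by Fudenberg, Iijima and Strzalecki (2015). Obtaining the cost from a rescaling of probabilities, and relating selectivity to curvature, are their ideas. Measuring utility against a fixed alternative goes back at least to Luce (1959). The order we put on marginal costs is known for quantile functions as the dispersive order (Bickel and Lehmann, 1979). The view that the menu sets a normative standard is due to Dillenberger and Sadowski (2012).

### 1.4 Outline

Section 2 states the model, the axioms and the theorem. Section 3 discusses conditions (v) and (vi) and compares the two proofs. Section 4 concludes. Appendix A contains the complete proof.

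## 2 Axiomatization

Let $X\subseteq\mathbb R^2$ be a nonempty convex set of *allocations* $x=(x_1,x_2)$, where $x_1$ is the decision maker's own payoff. A *menu* is a nonempty finite subset of $X$. A *stochastic choice function* $\rho$ assigns to each menu $A$ a distribution $\rho(\cdot,A)\in\Delta(A)$.

**Model.** Let $u:\mathbb R\to\mathbb R$ be continuous, strictly increasing and onto. Let $\varphi:X\to\mathbb R$ be continuous. Its values are called *levels*, and $\varphi(A):=\max_{x\in A}\varphi(x)$ is the *ceiling* of $A$. Let $c:[0,1]\times\varphi(X)\to\mathbb R\cup\{+\infty\}$ be strictly convex in its first argument, with derivatives $c_1,c_{11}$ in that argument. We require:

(i) $c(\cdot,t)$ is $C^2$ on $(0,1)$ for every level $t$.

(ii) $c_1(\cdot,t)$ maps $(0,1)$ onto $\mathbb R$ for every level $t$.

(iii) $c_{11}(\cdot,s)\le c_{11}(\cdot,t)$ for all levels $s<t$.

(iv) (Level activity) For all levels $s<t$, the function $c_1(\cdot,t)-c_1(\cdot,s)$ is constant on $(0,1)$ or non-constant on $(0,\frac12)$.

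**Definition 2.1.** $\rho$ is a *norm-dependent additive perturbed utility* (APU) if, for some such $(u,\varphi,c)$ and every menu $A$,
$$
\rho(\cdot,A)=\operatorname*{argmax}_{p\in\Delta(A)}\ \sum_{x\in A}\bigl(u(x_1)p_x-c(p_x,\varphi(A))\bigr). \tag{1}
$$

**The standing conditions.** These are the following.

(v) $c_1(p,\cdot)$ is continuous for every $p\in(0,1)$.

(vi) For every level $t$ and finite $S\subset X$, there is a continuous $\zeta:\mathbb R\to X\setminus S$ with $\zeta(v)_1=v$ and $\varphi(\zeta(v))\le t$ for all $v$.

HY begin their necessity proof (their Appendix A.2) by assuming that $c$ is jointly continuous. This implies (v). Indeed, $c_1(p,\cdot)$ is then both an infimum and a supremum of continuous functions, namely the right and the left difference quotients. Condition (vi) is the structural property of the domain on which their proof of Normative Richness rests (their Claim A.5).

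### 2.1 Axioms

We restate HY's axioms with their numbering.

**Axiom 2.1 (Positivity).** $\rho(x,A)>0$ whenever $x\in A$.

**Axiom 2.2 (Continuity).** If $x^1,\dots,x^m$ are distinct and $x^{k,n}\to x^k$ for each $k$, then $\rho(x^{k,n},\{x^{1,n},\dots,x^{m,n}\})\to\rho(x^k,\{x^1,\dots,x^m\})$ for each $k$.

**Definition 2.2 (Personal-Norm Ranking).** Write $x\succsim y$ if, for every menu $A$ containing neither $x$ nor $y$ and all $z,w\in A$ with $z_1>w_1$,
$$
\rho(w,A\cup\{x\})=\rho(w,A\cup\{y\})\ \Longrightarrow\ \rho(z,A\cup\{x\})\le\rho(z,A\cup\{y\}).
$$
Its strict and symmetric parts are $\succ$ and $\sim$. An element $a\in A$ *sets the ceiling* of $A$ if $a\succsim y$ for all $y\in A$.

**Axiom 2.3 (Normative Weak Order).** $\succsim$ is complete and transitive, and its upper and lower contour sets are closed in $X$.

**Axiom 2.4 (Normative Selectivity).** Let $a\succ b$ and $x_1<x_1'$. Consider non-singleton menus
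$$
A=\{x,y,z_A,a\},\quad A'=\{x',y,z_A',a\},\quad B=\{x,y,z_B,b\},\quad B'=\{x',y,z_B',b\},
$$
where $a$ sets the ceiling of $A$ and $A'$, and $b$ sets that of $B$ and $B'$. If
$$
\rho(y,A)=\rho(y,A'),\qquad \rho(y,B)=\rho(y,B'),\qquad \rho(x,A)=\rho(x,B),
$$
then $\rho(x',A')\le\rho(x',B')$.

**Axiom 2.5 (Selfishness-Acyclicity).** There is no cycle $x^1,\dots,x^n,x^{n+1}=x^1$, with $n\ge2$ and menus $A^k\ni x^k,x^{k+1}$, such that each $k$ satisfies $\rho(x^k,A^k)\ge\rho(x^{k+1},A^k)$ or $x_1^k\ge x_1^{k+1}$, and at least one of these inequalities is strict.

**Axiom 2.6 (Normative Independence).** There are strictly increasing $C^1$ bijections $g_a:(0,1)\to\mathbb R$, for $a\in X$, with $g_a=g_b$ whenever $a\sim b$, such that
$$
g_a(\rho(x,A))-g_a(\rho(y,A))=g_b(\rho(x,B))-g_b(\rho(y,B))
$$
whenever $a$ and $b$ set the ceilings of non-singleton menus $A$ and $B$, and $x,y\in A\cap B$.

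**Axiom 2.7 (Normative Richness).** For every $a\in X$ and finite $S\subset X$:

1. for each $v\in\mathbb R$, some $w\in X\setminus S$ has $w_1=v$ and $a\succsim w$;
2. such a $w$ can be chosen as a continuous function of $v$;
3. for each $p\in(0,1)$, some $y$ has $a\succsim y$ and $\rho(y,\{a,y\})=p$.

### 2.2 Results

**Theorem 2.1** (HY, with the standing conditions made explicit). *For $\rho$ satisfying Positivity, the following are equivalent:*

*(a) $\rho$ satisfies Axioms 2.2–2.7.*

*(b) $\rho$ is a norm-dependent APU with a representation satisfying (v) and (vi).*

**The steps of the proof.** For sufficiency, Step 1 constructs $(u,\varphi,c)$, Step 2 proves (iii), and Step 3 proves (iv). These three steps give the implication as HY state it. Step 4 adds (v) and (vi). For necessity, we show that $x\succsim y$ exactly when the cost is at least as curved at $\varphi(x)$ as at $\varphi(y)$. Each axiom then takes a few lines.

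Steps 1–3 use neither Continuity nor clause 2 of Normative Richness, so they also prove the following.

**Corollary 2.1.** *Suppose $\rho$ satisfies Axioms 2.1 and 2.3–2.6, and clauses 1 and 3 of Axiom 2.7. Then $\rho$ is a norm-dependent APU. The representation can be chosen so that $\varphi$ represents $\succsim$ and $c_1(\cdot,t)-c_1(\cdot,s)$ is non-constant on $(0,\frac12)$ for all levels $s<t$.*

## 3 Discussion

### 3.1 The Standing Conditions Cannot Be Dropped

Both examples below are adapted from HY's Appendix C. Let $u(v)=v$ and $\kappa(p)=p\ln p+(1-p)\ln(1-p)$.

**Example 3.1 (Without (v)).** Take $X=\mathbb R^2$, $\varphi(x)=x_2$ and $c(p,t)=\gamma(t)\kappa(p)$, where $\gamma(t)=1$ for $t<0$ and $\gamma(t)=2$ for $t\ge0$. Conditions (i)–(iv) and (vi) hold. For $t>-1$, the probability of $(1,t)$ in $\{(0,-1),(1,t)\}$ has log-odds $1/(2\gamma(t))$. It jumps at $t=0$, so Continuity fails.

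**Example 3.2 (Without (vi)).** Take $X=\mathbb R\times\{0\}$, $\varphi\equiv0$ and $c(\cdot,0)=\kappa$. Conditions (i)–(v) hold. Normative Richness fails for $v=0$ and $S=\{(0,0)\}$.

Conversely, (v) and (vi) exclude no behavior that satisfies the axioms, because (a) implies (b).

### 3.2 What the Proof Replaces

Numbers in the middle column refer to HY.

| Task | HY | Here |
|---|---|---|
| Utility | A Farkas-type lemma, a provisional representation, one utility per ceiling, and matching across ceilings (Lemmas A.1–A.2, Claims A.1–A.2) | One reference allocation |
| Condition (iii) | Limit and perturbation lemmas, a continuous selection, and an integral comparison (Lemmas A.4–A.5, Proposition A.1) | Four explicit menus |
| Condition (iv) | An intransitive triple, built under a proviso (Appendix A.6) | One inequality |
| Calibration | An auxiliary root-finding step and two joined families of menus (Lemma A.6) | One family, one sign change |
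| Levels with equal curvature | Merged before ranking allocations | No merging |

The proviso does not follow from the axioms. On $X=\mathbb R^2$, the maximin norm $\varphi(x)=\min\{x_1,x_2\}$ with $c(p,t)=e^t\kappa(p)$ satisfies (i)–(vi), yet level $t$ is attained only at payoffs $x_1\ge t$.

## 4 Conclusion

In HY's model an allocation affects choice in two ways: it takes probability, and it may set the ceiling. Surrounding it with much more lucrative options makes the first effect negligible and leaves the second unchanged. This observation yields the curvature ordering in one direction of the theorem and the calibrated menu in the other.

## Appendix A: Proofs

### A.1 Preliminaries

Call $g:(0,1)\to\mathbb R$ a *scale* if it is an increasing homeomorphism with $g(\frac12)=0$. Write $h\trianglerighteq g$ if $h-g$ is non-decreasing. This is a partial order on scales.

If $c$ satisfies (i) and (ii), then $g_t:=c_1(\cdot,t)-c_1(\frac12,t)$ is a scale. Condition (iii) says that $g_t\trianglerighteq g_s$ whenever $t>s$. For a level $t$ and $\lambda\in\mathbb R$, define the *share of $x$ at $(t,\lambda)$* to be
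$$
g_t^{-1}\bigl(u(x_1)-\lambda\bigr).
$$

**Lemma A.1 (First-Order Conditions).** *Assume (i) and (ii). If $|A|\ge2$, the shares of the elements of $A$ at $(\varphi(A),\lambda)$ sum to one for exactly one $\lambda$, and they then form the unique maximizer in (1). Hence (1) holds for all menus if and only if $\rho$ satisfies Positivity and*
$$
g_{\varphi(A)}(\rho(x,A))-g_{\varphi(A)}(\rho(y,A))=u(x_1)-u(y_1)\qquad(x,y\in A,\ |A|\ge2). \tag{2}
$$

*Proof.* Put $t=\varphi(A)$. The sum of the shares is continuous and strictly decreasing in $\lambda$, with limits $|A|$ and $0$. Let $p$ be the vector of shares that sums to one. For $r\in\Delta(A)$,
$$
c(r_x,t)\ge c(p_x,t)+c_1(p_x,t)(r_x-p_x),
$$
strictly if $r_x\ne p_x$. Since $u(x_1)-c_1(p_x,t)$ is constant on $A$, summing over $x$ shows that $p$ is the unique maximizer. Equation (2) says precisely that $\rho(\cdot,A)$ consists of shares at a common $\lambda$. For singleton menus (1) is trivial. ∎

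**Lemma A.2 (Compression).** *Scales $g,h$ satisfy $h\trianglerighteq g$ if and only if*
$$
h(p')-h(q)=g(p)-g(q)>0\ \Longrightarrow\ p'\le p .
$$

*Proof.* Each pair $q<p$ determines one $p'$, and $p'\le p$ is equivalent to $g(p)-g(q)\le h(p)-h(q)$. ∎

**Fillers.** In both directions of the proof we will have the following property.

> (R) For every level $s$ and $v\in\mathbb R$, infinitely many allocations $x$ have $\varphi(x)\le s$ and $u(x_1)=v$.

Under (R), we can always find an allocation not yet in use, of level at most $s$, with any prescribed share in $(0,1)$ at a given $(t,\lambda)$. We call it a *filler below $s$*.

### A.2 Theorem 2.1: Sufficiency

Assume Positivity and (a).

#### Step 1: The Representation

A complete and transitive relation with closed contour sets on a connected separable space has a continuous real-valued representation (Debreu, 1954). Let $\varphi$ be one for $\succsim$. For each level $t$, put $g_t:=g_a-g_a(\frac12)$, where $\varphi(a)=t$. By Normative Independence, this is a $C^1$ scale that does not depend on the choice of $a$. The same axiom says that
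$$
d(x,y):=g_{\varphi(A)}(\rho(x,A))-g_{\varphi(A)}(\rho(y,A))
$$
does not depend on the non-singleton menu $A\ni x,y$. Fix $o\in X$. Computing in a menu that contains $x$, $y$ and $o$ gives
$$
d(x,y)=d(x,o)-d(y,o).
$$

By Selfishness-Acyclicity for cycles of length two, $x_1\ge y_1$ implies $d(x,y)\ge0$, and $x_1>y_1$ implies $d(x,y)>0$. So $u(x_1):=d(x,o)$ is well defined and strictly increasing, and (2) holds.

Clause 1 of Normative Richness shows that $u$ is defined on all of $\mathbb R$. Clause 3, with $a=o$, shows that its range contains $g_{\varphi(o)}(p)-g_{\varphi(o)}(1-p)$ for every $p\in(0,1)$. Thus $u$ is onto $\mathbb R$ and, being monotone, continuous. Clause 1 now gives (R).

Set $c(p,t):=\int_{1/2}^p g_t(r)\,dr$, allowing the value $+\infty$ at $p=0,1$. This cost is strictly convex and satisfies (i) and (ii). Lemma A.1 gives (1).

#### Step 2: Condition (iii)

Let $s=\varphi(b)<t=\varphi(a)$, and suppose that
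$$
\delta:=g_t(p')-g_t(q)=g_s(p)-g_s(q)>0 .
$$
By Lemma A.2 it suffices to show that $p'\le p$.

Fix $y\notin\{a,b\}$ with $\varphi(y)\le s$. Put $\lambda=M-g_t(q)$ and $\mu=M-g_s(q)$. As $M\to\infty$, the shares of $y,a$ at $(t,\lambda)$ and of $y,b$ at $(s,\mu)$ tend to zero. Fix $M$ so that all four are below $(1-\max\{p,p'\})/2$.

By (R), pick new allocations $x,x'$ of level at most $s$ with utilities $M$ and $M+\delta$. Their shares are $q,p'$ at $(t,\lambda)$, and $q,p$ at $(s,\mu)$. The triples $\{x,y,a\}$ and $\{x',y,a\}$ have total share below one at $(t,\lambda)$. So do $\{x,y,b\}$ and $\{x',y,b\}$ at $(s,\mu)$. Add to each triple a filler below $s$ that takes the remainder.

By Lemma A.1, these shares are the choice probabilities in the resulting menus $A,A',B,B'$. The hypotheses of Normative Selectivity hold by construction, and its conclusion is $p'\le p$.

#### Step 3: Condition (iv)

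Let $s<t$ be levels and take $y$ with $\varphi(y)=t$. By (R), some allocation with own payoff $y_1$ has level at most $s$. The segment joining it to $y$ lies in $X$, so it contains an $x$ with
$$
x_1=y_1,\qquad \varphi(x)=s .
$$
Since $x\succsim y$ fails, there are a menu $A\not\ni x,y$ and $z,w\in A$ with $z_1>w_1$ and
$$
q:=\rho(w,A\cup\{x\})=\rho(w,A\cup\{y\}),\qquad \rho(z,A\cup\{x\})>\rho(z,A\cup\{y\}).
$$
Here $q<\frac12$, because $z$ is more likely than $w$.

Match $x$ with $y$, and each element of $A$ with itself. In passing from $A\cup\{x\}$ to $A\cup\{y\}$, the option $z$ loses probability. Some matched pair therefore gains, say from $p$ to $p'>p$. Let $s'\le t'$ be the ceilings of the two menus. Matched elements have equal utility, so (2) gives
$$
g_{t'}(p')-g_{t'}(q)=g_{s'}(p)-g_{s'}(q)<g_{s'}(p')-g_{s'}(q).
$$
Thus $D:=g_{t'}-g_{s'}$ satisfies $D(p')<D(q)$. By Step 2, $D$ is non-decreasing, so $p'<q<\frac12$ and $D$ is non-constant on $(0,\frac12)$.

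In particular $s'<t'$, which forces $t'=t$. Since $s\le s'$, both terms in $g_t-g_s=D+(g_{s'}-g_s)$ are non-decreasing. Hence $g_t-g_s$ is non-constant on $(0,\frac12)$. This proves (iv) and Corollary 2.1.

#### Step 4: The Standing Conditions

Since $\varphi$ represents $\succsim$, condition (vi) is clause 2 of Normative Richness.

For (v), let $t_n\to t$ be levels. It suffices to find a subsequence along which $g_{t_n}\to g_t$ pointwise. Let $s$ and $\bar s$ be the least and greatest of $t,t_1,t_2,\dots$. A segment joining allocations of levels $s$ and $\bar s$ contains points $a^n$ with $\varphi(a^n)=t_n$. Pass to a subsequence with $a^n\to a$, so that $\varphi(a)=t$.

Let $p,q>0$ with $p+q<1$. Choose $\lambda$ so that $a$ has share $1-p-q$ at $(t,\lambda)$, and take fillers $x,y$ below $s$ with shares $p,q$. By Continuity, their probabilities $p_n,q_n$ in $\{a^n,x,y\}$ tend to $p,q$. By (2),
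$$
g_{t_n}(p_n)-g_{t_n}(q_n)=g_t(p)-g_t(q).
$$
Step 2 gives $|g_{t_n}(p_n)-g_{t_n}(p)|\le|g_{\bar s}(p_n)-g_{\bar s}(p)|\to0$, and likewise for $q$. Therefore
$$
g_{t_n}(p)-g_{t_n}(q)\to g_t(p)-g_t(q).
$$
Given $p$, take $q<\min\{1-p,\frac12\}$ and subtract the same limit for the pair $(\frac12,q)$. This yields $g_{t_n}(p)\to g_t(p)$. ∎

### A.3 Theorem 2.1: Necessity

Assume (b). Lemma A.1 gives (2). Condition (vi) and the surjectivity of $u$ give (R).

**Lemma A.3 (Calibration).** *Let $s=\varphi(x)<t=\varphi(y)$. If $D:=g_t-g_s$ is non-constant on $(0,\frac12)$, then $x\succsim y$ fails.*

*Proof.* Being continuous and non-constant, $D$ takes uncountably many values on $(0,\frac12)$. Being monotone, it takes only countably many values more than once on $(0,1)$. Choose $q\in(0,\frac12)$ such that $D(q)$ is taken only at $q$. Define
$$
T(p):=g_t^{-1}\bigl(g_s(p)+D(q)\bigr),\qquad T(0):=0 .
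$$
An allocation with share $p$ at $(s,\lambda)$ has share $T(p)$ at $(t,\lambda-D(q))$. The map $T$ is continuous on $[0,1)$. Since $g_t(T(p))-g_t(p)=D(q)-D(p)$,
$$
T(p)>p\ \text{ on }(0,q),\qquad T(q)=q,\qquad T(p)<p\ \text{ on }(q,1). \tag{3}
$$

Fix an integer $N>1/q$. For $0<\varepsilon<1-2q$, put $\lambda=u(x_1)-g_s(\varepsilon)$, so that $x$ has share $\varepsilon$ at $(s,\lambda)$. Let $\eta(\varepsilon)$ be the share of $y$ at $(t,\lambda-D(q))$. As $\varepsilon\to0$ we have $\lambda\to\infty$, and so $\eta(\varepsilon)\to0$, whatever the payoffs of $x$ and $y$.

For $r\in[q,1-q-\varepsilon]$, set
$$
m=\frac{1-q-\varepsilon-r}{N},\qquad G_\varepsilon(r)=\eta(\varepsilon)+q+T(r)+N\,T(m).
$$
Since $(1-2q)/N<q<1-q$, (3) shows that, as $\varepsilon\to0$,
$$
G_\varepsilon(q)\to 2q+N\,T\Bigl(\frac{1-2q}{N}\Bigr)>1,\qquad
G_\varepsilon(1-q-\varepsilon)\to q+T(1-q)<1 .
$$
So for small $\varepsilon$ there is an $r\in(q,1-q-\varepsilon)$ with $G_\varepsilon(r)=1$.

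Let $A$ consist of fillers $w,z,e^1,\dots,e^N$ below $s$ with shares $q,r,m,\dots,m$ at $(s,\lambda)$. The two enlarged menus have ceilings $s$ and $t$, and the following shares.

| | added option | $w$ | $z$ | each $e^i$ |
|---|---|---|---|---|
| $A\cup\{x\}$ at $(s,\lambda)$ | $\varepsilon$ | $q$ | $r$ | $m$ |
| $A\cup\{y\}$ at $(t,\lambda-D(q))$ | $\eta(\varepsilon)$ | $q$ | $T(r)$ | $T(m)$ |

In both menus the shares sum to one, so by Lemma A.1 they are the choice probabilities. Since $r>q$, we have $z_1>w_1$ and $r>T(r)$. The implication in Definition 2.2 is therefore violated. ∎

By (iii), the scales $g_t$ form a chain under $\trianglerighteq$, and
$$
g_{\varphi(A)}\ \text{ is the }\trianglerighteq\text{-greatest of the scales }\ g_{\varphi(a)},\ a\in A. \tag{4}
$$

**Lemma A.4 (Ranking).** *$x\succsim y$ if and only if $g_{\varphi(x)}\trianglerighteq g_{\varphi(y)}$.*

*Proof.* Suppose that $g_{\varphi(x)}\trianglerighteq g_{\varphi(y)}$. Let $A,z,w$ be as in Definition 2.2, with $w$ having probability $q$ in both menus. By (4), $h:=g_{\varphi(A\cup\{x\})}\trianglerighteq g:=g_{\varphi(A\cup\{y\})}$. By (2),
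$$
h(\rho(z,A\cup\{x\}))-h(q)=g(\rho(z,A\cup\{y\}))-g(q)=u(z_1)-u(w_1)>0 .
$$
Lemma A.2 gives the required inequality, so $x\succsim y$.

If instead $g_{\varphi(x)}\trianglerighteq g_{\varphi(y)}$ fails, then $\varphi(x)<\varphi(y)$ and $g_{\varphi(y)}-g_{\varphi(x)}$ is non-constant. By (iv) and Lemma A.3, $x\succsim y$ fails. ∎

By Lemma A.4 and (4),
$$
g_{\varphi(a)}=g_{\varphi(A)}\quad\text{whenever $a$ sets the ceiling of $A$.} \tag{5}
$$
We now verify the axioms.

**Normative Weak Order.** Completeness and transitivity follow from Lemma A.4, because the scales form a chain. Moreover, $x\succsim y$ means that
$$
g_{\varphi(x)}(p)-g_{\varphi(x)}(q)\ge g_{\varphi(y)}(p)-g_{\varphi(y)}(q)\qquad\text{for all }q<p .
$$
By (v) and the continuity of $\varphi$, these are closed conditions on $x$ and on $y$.

**Normative Independence.** Take $g_a:=g_{\varphi(a)}$. By Lemma A.4, $a\sim b$ implies $g_a=g_b$. By (2) and (5), both sides of the required identity equal $u(x_1)-u(y_1)$.

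**Normative Selectivity.** Put $h=g_{\varphi(a)}$, $g=g_{\varphi(b)}$ and $q=\rho(x,A)=\rho(x,B)$. Lemma A.4 gives $h\trianglerighteq g$. Apply (2) and (5) to $(x,y)$ in $A$ and $B$, and to $(x',y)$ in $A'$ and $B'$. On subtracting, the terms in $y$ cancel:
$$
h(\rho(x',A'))-h(q)=g(\rho(x',B'))-g(q)=u(x_1')-u(x_1)>0 .
$$
Lemma A.2 gives $\rho(x',A')\le\rho(x',B')$.

**Selfishness-Acyclicity.** By (2), probabilities within a menu are ordered exactly as own payoffs are. Along a forbidden cycle the own payoff would never rise and would fall at least once, which is impossible.

**Normative Richness.** By (iii) and Lemma A.4, $\varphi(w)\le\varphi(a)$ implies $a\succsim w$. So (vi) gives clauses 1 and 2. For clause 3, choose $\lambda$ so that $a$ has share $1-p$ at $(\varphi(a),\lambda)$, and let $y$ be a filler below $\varphi(a)$ with share $p$.

**Continuity.** We may assume $m\ge2$ and, after dropping finitely many $n$, that $x^{1,n},\dots,x^{m,n}$ are distinct. Let $p^n,t_n$ be the probability vector and ceiling of the $n$th menu, and $p,t$ those of the limit menu. Then $t_n\to t$.

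If $p^n\not\to p$, some subsequence converges to a probability vector $p'\ne p$. Choose indices $k,j$ and numbers $\alpha,\beta$ with $p_k<\alpha<p_k'$ and $p_j'<\beta<p_j$. Far along the subsequence, (2) gives
$$
u(x_1^{k,n})-u(x_1^{j,n})\ge g_{t_n}(\alpha)-g_{t_n}(\beta).
$$
Passing to the limit by (v),
$$
u(x_1^k)-u(x_1^j)\ge g_t(\alpha)-g_t(\beta)>g_t(p_k)-g_t(p_j),
$$
which contradicts (2). This completes the proof of Theorem 2.1. ∎
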